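# Attainable performance for individual functions with many discontinuities in Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on the circle is observed in Gaussian white noise of variance $1/n$. We ask how small the mean integrated squared error can be for an oracle that is told the function up to a rotation and a slight bi-Lipschitz distortion of the axis. We answer this for every square-integrable function, up to constant factors, an additive $1/n$ and an arbitrarily small relative change in $n$. The answer has two terms. One is $1/n$ times the number of pieces in an ideal step approximation. The other is the energy of the clusters of jumps that cannot be found. This energy is given by an explicit penalized approximation problem, or by pruning a tree, and its coefficient is arbitrarily close to one when the distortion is small. Apart from the additive $1/n$ and the change in $n$, a single estimator comes within a factor $O(\log\log n)$ of the oracle at every function bounded by 1, and this factor cannot be improved. We also show that for step functions whose $m$ spacings are prescribed within a factor 2, the minimax risk is of size $(m+V)/n$, where $V$ is the total variation of the logarithms of the spacings.

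*Key words and phrases.* Change point, discontinuity, instance optimality, mean integrated squared error, oracle, wavelet.

## 1. Introduction

Wavelet estimators adapt to jumps without being told where they are, but each jump adds to their error. Hall, McKay and Turlach (1996) measured this effect for densities with a growing number of regularly spaced jumps. A large jump adds an amount of size $n^{-1}\log n$ to the mean integrated squared error, or MISE, of their estimator. Their aim was to learn which features of a complicated target limit the accuracy with which it can be estimated.

A formula for one estimator cannot tell whether the limit is set by the target or by the method. A minimax bound over all functions with $m$ jumps cannot tell either, since it describes only the worst arrangement of the jumps. What is needed is a lower bound attached to each individual function and valid for every method, together with one estimator that comes close to it at all functions. We give both in the white noise model.

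Our benchmark is an oracle that knows the target up to a rotation and a slight distortion of the axis. For a step function, it knows the number, order and exact sizes of the jumps, and every spacing to within a small relative error. The conclusions are as follows. The first two hold up to an additive term of order $1/n$ and an arbitrarily small relative change in $n$.

First, for every $f\in L^2$ the oracle's risk is of size $J+N/n$. Here $N$ counts the pieces in an ideal step approximation of $f$, and $J$ is the energy of the part of $f$ that cannot be found. A jump that can be found costs only $O(1/n)$, wherever it lies. Whether it can be found depends on its neighbors at all scales, and we determine that dependence with its leading constant.

Second, one estimator comes within a factor $O(\log\log n)$ of the oracle at every $f$ bounded by 1, and no estimator achieves a smaller order. The factor is bounded for targets whose ideal step approximation has spacings of comparable lengths.

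Third, if the spacings $\ell_1,\dots,\ell_m$ of a step function are prescribed within a factor 2 and its levels are free, the minimax risk is of size $(m+V)/n$, where $V=\sum|\log(\ell_j/\ell_{j-1})|$. It is asymptotic to $V/n$ when $V/m\to\infty$.

Oracles for spatial adaptation were introduced by Donoho and Johnstone (1994). Their piecewise constant oracle is told the best partition and has risk of size $N/n$. It can in general be imitated only with a logarithmic loss; see also Birgé and Massart (2001). Worst-case rates for step functions and free-knot splines are due to Gao, Han and Zhang (2020) and Shen, Han and Han (2022). The iterated logarithm found in the first of these papers is the source of ours. The detection threshold for one spike was studied by Arias-Castro, Donoho and Huo (2005) and Chan and Walther (2013). Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) proved that jumps of high enough energy can be located at the parametric rate in the presence of undetectable ones. They, like Zhang and Siegmund (2007), use penalties that depend on spacings. As far as we know, matching bounds for the MISE at each individual function have not been given before. The use of an oracle that knows the target up to a relabeling follows work on discrete distributions by Orlitsky and Suresh (2015) and Valiant and Valiant (2016).

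## 2. Methodology and theoretical results

### 2.1. Model for the target function

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb T)$. A sample of size $n$ is an observation of
$$dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad x\in\mathbb T,$$
where $dW$ is standard white noise and $f\in L^2$ is arbitrary. All bounds are uniform in $f$, so the target may change with $n$.

For $\lambda>1$, let $\mathscr H_\lambda$ be the set of orientation-preserving homeomorphisms $h$ of $\mathbb T$ such that $h$ and $h^{-1}$ have Lipschitz constant at most $\lambda$. Put
$$\mathscr O_\lambda(f)=\{f\circ h:\ h\in\mathscr H_\lambda\},\qquad R_\lambda(f,n)=\inf_{\hat f}\ \sup_{g\in\mathscr O_\lambda(f)}E_g\|\hat f-g\|^2 .$$
The estimator in this infimum may depend on $f$. We call $R_\lambda(f,n)$ the oracle risk.

### 2.2. The part of a function that can be found

A step function $\theta$ is specified by $k\ge1$ knots $x_1,\dots,x_k$ in cyclic order and by its levels $a_j$ on the gaps $[x_j,x_{j+1})$. Indices are read modulo $k$. Write $\ell_j$ for the length of the $j$th gap and $\eta_j=a_j-a_{j-1}$ for the $j$th jump, which may be zero. Define
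$$V(\theta)=\sum_j|\log(\ell_j/\ell_{j-1})|,\qquad \operatorname{pen}(\theta)=V(\theta)+2\sum_j\log_+\{n\eta_j^2\min(\ell_{j-1},\ell_j)\}.\tag{2.1}$$

A pair $(m,s)$ is a *representation* of $f$ if $m$ is an integer, $s$ is a step function with at most $m$ knots, and $\|f-s\|^2\le m/n$. Let $N=N(f,n)$ be the least $m$ for which a representation exists. The infimum of $k/n+\|f-\theta\|^2$ over all step functions lies between $N/n$ and $2N/n$.

Given a representation, put
$$\Phi(t)=\inf\{t\|f-\theta\|^2+\operatorname{pen}(\theta):\ \theta\text{ has at most }m\text{ knots}\},\qquad t>0.\tag{2.2}$$
This function is concave, and we write $\Phi'$ for its right derivative. If $\Phi$ is differentiable at $t$ and $\theta$ attains the infimum, then $\Phi'(t)=\|f-\theta\|^2$. We regard $\theta$ as the part of $f$ that can be found from a sample of size $t$.

The minimization can be replaced by a finite recursion. A run $A$ of consecutive knots of $s$ spans a closed arc, its *hull*, of length $d_A<1$. Let $G_A$ be the length of the shorter gap adjoining the hull, and let $\eta_A$ be the sum of the jumps in $A$. Call $A$ a *cluster* if $G_A\ge4d_A$. Single knots are clusters, and the other clusters are called *proper*.

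Hulls of clusters are nested or disjoint. Otherwise each of two hulls would contain a gap adjoining the other, giving $d_A\ge G_{A'}>d_{A'}\ge G_A>d_A$. The clusters therefore form a forest with fewer than $2m$ nodes, and
$$G_{A'}\le d_A\le G_A/4\qquad\text{when }A'\subsetneq A.\tag{2.3}$$

The *slot* of $A$ is the arc of length $2d_A$ concentric with its hull. To *collapse* $A$ is to replace $s$ on the slot by one of the two adjoining levels. This leaves a single jump $\eta_A$ at an end of the slot. Let $e_A$ be the smaller of the two squared errors so incurred, with $e_A=0$ for a single knot, and put
$$w_A=\max\bigl[d_A,\ \min\{G_A,\ (n\eta_A^2)^{-1}\}\bigr].$$
Define
$$\psi_A(t)=\min\Bigl\{te_A+2\log\frac{G_A}{w_A},\quad 2\log\frac{G_A}{d_A}+\sum_{A'\text{ child of }A}\psi_{A'}(t)\Bigr\},\tag{2.4}$$
omitting the second option for single knots. Let $\Psi(t)$ be the sum of $\psi_A(t)$ over the maximal clusters.

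This is cost-complexity pruning in the sense of Breiman, Friedman, Olshen and Stone (1984). The function $\Psi$ is concave, and its right derivative $\Psi'(t)$ is the sum of $e_A$ over the clusters that are collapsed.

### 2.3. Estimation

A sample of size $n$ is equivalent to the value at time $n$ of the process $X_u=uf+B_u$, where $B$ is a cylindrical Brownian motion in $L^2$. The earlier path can be simulated from $X_n$ without knowledge of $f$. In particular, a sample can be split into independent samples whose sizes add to $n$. Any such randomization can be removed at the end by taking a conditional expectation.

For a prior $Q$ with bounded support in $L^2$, let $M_u$ be the posterior mean given $X_u$. Our basic estimator is
$$\hat f_Q=(t_2-t_1)^{-1}\int_{t_1}^{t_2}M_u\,du,\tag{2.5}$$
where $t_1<t_2$ are slightly less than $n$. Our priors start from a step function, displace its clusters independently, and collapse some of them at random. The small remainder of the sample is used to combine the estimators obtained from different priors. Steps 5, 7 and 9 of the proof give the details.

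### 2.4. Main theorem

**THEOREM.** *For each $0<\varepsilon\le\frac12$ there is $\lambda_0>1$ such that the following hold whenever $1<\lambda\le\lambda_0$. The positive constants $c$ and $C$ depend only on $\varepsilon$ and $\lambda$.*

(i) *Let $n\ge1$ and $f\in L^2$, let $(m,s)$ be any representation of $f$, and let $J$ denote either $\Phi'$ or $\Psi'$. Then*
$$(1-\varepsilon)J\{(1+\varepsilon)n\}-Cm/n\ \le\ R_\lambda(f,n)\ \le\ (1+\varepsilon)J\{(1-\varepsilon)n\}+Cm/n,\tag{2.6}$$
*and*
$$R_\lambda(f,n)\ge c(N-1)/n.\tag{2.7}$$

(ii) *There is an estimator $\hat f$, depending only on $n$, $\varepsilon$ and $\lambda$, such that for every $f\in L^2$ and every representation $(m,s)$ of $f$,*
$$E_f\|\hat f-f\|^2\le(1+\varepsilon)R_\lambda\{f,(1-\varepsilon)n\}+Cn^{-1}m\log\{2+V(s)/m\}.\tag{2.8}$$

(iii) *If $n\ge C$, the same estimator satisfies, for every $f$ with $|f|\le1$,*
$$E_f\|\hat f-f\|^2\le C(\log\log n)\bigl[R_\lambda\{f,(1-\varepsilon)n\}+n^{-1}\bigr].\tag{2.9}$$
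*For every estimator there is an $f$ with $|f|\le1$ at which the reverse inequality holds with $c$ in place of $C$.*

Taking $m=N$ in (i) gives the description announced in the Introduction:
$$c\bigl[J\{(1+\varepsilon)n\}+N/n\bigr]\le R_\lambda(f,n)+n^{-1}\le C\bigl[J\{(1-\varepsilon)n\}+N/n\bigr].$$

Next let $\ell=(\ell_1,\dots,\ell_m)$ be positive numbers adding to 1, and define $V(\ell)$ as in (2.1). Let $\mathscr S(\ell)$ be the class of step functions with $m$ knots and arbitrary levels whose $j$th gap has length in $[\ell_j/2,2\ell_j]$ for each $j$.

**COROLLARY.** *For each $\varepsilon>0$ there is a constant $C$ such that, for all $n$, $m$ and $\ell$,*
$$\max\{m,\ (1-\varepsilon)V(\ell)-Cm\}\le n\inf_{\hat f}\sup_{f\in\mathscr S(\ell)}E_f\|\hat f-f\|^2\le(1+\varepsilon)V(\ell)+Cm.\tag{2.10}$$

Proofs are given in Section 3. The remarks below describe some consequences.

**REMARK 2.1** (Jumps are found collectively). Consider a rectangular spike of width $n^{-a}$ and squared norm $\beta n^{-1}\log n$. In each of the following arrangements, (2.4) gives a critical value of $\beta$. Below it the whole energy of the spike is lost, to first order. Above it the spike costs $O(1/n)$. Here $0<b<\min(a,1)$, and $\lambda$ is close enough to 1 for the given $\beta$.

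| Arrangement | Critical $\beta$ |
|---|---|
| One spike alone | $2a$ |
| Two such spikes, a distance $n^{-b}$ apart | $2a-b$ |
| One spike, a distance $n^{-b}$ from an isolated unit jump | $2(a-b)$ |

The first line is the familiar detection threshold. For the second, collapsing the pair costs $2\beta\log n$ at $t=n$, whereas keeping both spikes costs $\{2b+4(a-b)+o(1)\}\log n$. Thus two spikes that would each be lost if alone can be recovered together. These abrupt transitions explain why $n$ is perturbed in (2.6).

**REMARK 2.2** (How many jumps can be tolerated). Let $\mathscr G$ be the class of functions on $\mathbb T$ whose derivatives of orders $0,\dots,r$ are bounded by 1, and put $p=n^{1/(2r+1)}$. It is classical that $\mathscr G$ has minimax risk of size $p/n$ and has a $(p/n)^{1/2}$-net with $e^{O(p)}$ points. Subtract each net point from the data, apply the estimator of Step 8, and combine the results by (3.5). Together with the lower bound in (2.10), this shows that the minimax risk over $\mathscr G+\mathscr S(\ell)$ is of size
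$$\{p+m+V(\ell)\}/n .$$
The rate for smooth functions therefore survives jumps of unrestricted size if and only if $m+V(\ell)=O(p)$. For equal spacings this reads $m=O(p)$. The corresponding condition of Hall, McKay and Turlach (1996), for their wavelet density estimator and large jumps, is $m=O(p/\log n)$.

**REMARK 2.3** (Classes of functions). Suppose that every $f\in\mathscr F$ satisfies $|f|\le1$ and $\mathscr O_\lambda(f)\subseteq\mathscr F'$. By (2.9), the maximal risk of $\hat f$ over $\mathscr F$ is at most $C\log\log n$ times the sum of $1/n$ and the minimax risk over $\mathscr F'$ at sample size $(1-\varepsilon)n$. The estimator does not depend on either class. One may take $\mathscr F'=\mathscr F$ when the class is defined by bounds on the number of jumps, the number of modes or the variation of any order.

**REMARK 2.4** (Limitations). The distortions in $\mathscr H_\lambda$ do not preserve higher derivatives. The oracle risk is therefore not a sharp benchmark for very smooth components, which should be treated as in Remark 2.2. We do not determine the coefficient of $N/n$, and we do not claim that $\hat f$ can be computed quickly. Nothing is proved here for density estimation.

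## 3. Proof of the theorem

Put $\delta=\lambda-1$. We assume that $\delta\le1/10$ and decrease this bound when necessary. Write $W(g)=\int g\,dW$.

**STEP 1. Preliminaries.** Let $K_t(f,Q)$ be twice the Kullback–Leibler divergence of the law of $X_t$ under $f$ from its mixture law under $Q$. Thus
$$K_t(f,Q)=-2E\log Z,\qquad Z=\int\exp\{t^{1/2}W(\theta-f)-\tfrac12t\|\theta-f\|^2\}\,Q(d\theta).\tag{3.1}$$
As a process in $u$, this likelihood ratio satisfies $dZ/Z=\langle M_u-f,dB_u\rangle$. Itô's formula gives
$$K_t(f,Q)=\int_0^tE_f\|M_u-f\|^2\,du;\tag{3.2}$$
see Guo, Shamai and Verdú (2005) and Verdú (2010). Restricting the integral in (3.1) to a ball and using Jensen's inequality, we have
$$K_t(f,Q)\le tr^2-2\log Q\{\theta:\|\theta-f\|\le r\}.\tag{3.3}$$
Also,
$$K_t(f,Q)\le K_{(1+\delta)t}(g,Q)+(1+\delta^{-1})\,t\,\|f-g\|^2.\tag{3.4}$$
Indeed, a sample of size $t$ from $f$ is the sum of independent samples of sizes $(1+\delta)t$ from $g$ and $(1+\delta^{-1})t$ from $f-g$. Compare this pair with samples from $Q$ and from $0$, and note that forming the sum cannot increase divergence.

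Put $I_t(Q)=\int K_t(f,Q)\,Q(df)$. Since divergence is nonnegative, $I_t(Q)\le\int K_t(f,Q')\,Q(df)$ for every $Q'$. By (3.2), $I_t(Q)$ is the integral of the Bayes risk over sample sizes up to $t$. The Bayes risk is nonincreasing, so $I_t(Q)$ is concave in $t$.

We combine estimators by the progressive mixture method [see Yang and Barron (1999)]. Suppose countably many estimators $\hat f_i$ and weights $\omega_i\ge0$, with $\sum\omega_i\le1$, are computed from one sample. With an independent sample of size $t$ we can obtain an estimator whose risk at every $f$ is at most
$$E_f\inf_i\{\|\hat f_i-f\|^2+2t^{-1}\log(2/\omega_i)\}.\tag{3.5}$$
For a finite family, give prior mass $\omega_i/2$ to $\hat f_i$ and the rest to $0$. Average $M_u$ over $(0,t)$, and use (3.2) and (3.3).

For a countable family, apply this construction to the first $k$ members. The resulting estimators are bounded in mean square under $f=0$, so convex combinations of their tails converge almost surely. The laws of the data under different $f$ are equivalent, and Fatou's lemma gives (3.5) for the limit.

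**STEP 2. Proof of (2.7).** For an interval $U$, put $v(U)=\inf_a\int_U(f-a)^2$. This is continuous in the endpoints and superadditive. We may therefore cut $[0,1]$ into finitely many intervals $U_1,\dots,U_k$ with $v(U_i)=1/n$ for $i<k$ and $v(U_k)\le1/n$. Then $N\le k$.

Fix $U=U_i$ with $i<k$. Cut it at the points whose distances from the nearer endpoint are $\frac12(\frac34)^l|U|$, $l\ge0$. Denote the consecutive pieces by $\Delta_l$, $l\in\mathbb Z$, with $\Delta_0$ adjoining the midpoint. Put $\Gamma_l=\Delta_l\cup\Delta_{l+1}$. The concentric triples $3\Gamma_l$ lie in $U$, and they can be divided into a bounded number of families of disjoint intervals.

Let $\bar f_l$ be the mean of $f$ on $\Delta_l$. Then $|\Delta_l|(\bar f_{l+1}-\bar f_l)^2\le Cv(\Gamma_l)$. Since $|\Delta_l|$ decreases geometrically in both directions, telescoping and Young's convolution inequality give
$$v(U)\le\sum_lv(\Delta_l)+\sum_l|\Delta_l|(\bar f_l-\bar f_0)^2\le C\sum_lv(\Gamma_l).$$
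Hence there is a finite collection of intervals $\Gamma$ with disjoint triples such that each $v(\Gamma)\le1/n$ and $\sum v(\Gamma)\ge c(k-1)/n$.

For such a $\Gamma$, let $h_u$ be translation by $u$ on $\Gamma$, the identity outside $3\Gamma$, and linear in between. Choose an integer $q\ge(1-\lambda^{-1})^{-1}$. Then $h_u\in\mathscr H_\lambda$ for $0\le u\le|\Gamma|/q$. Splitting a translation into $q$ equal steps, we find
$$v(\Gamma)=\frac1{|\Gamma|}\int_0^{|\Gamma|}\int_{\Gamma\cap(\Gamma-y)}\{f(x+y)-f(x)\}^2\,dx\,dy\le q^2\max_{0\le u\le|\Gamma|/q}\|f\circ h_u-f\|^2 .$$
By continuity, some such $u$ gives $\|f\circ h_u-f\|^2=v(\Gamma)/q^2\le1/n$.

These distortions have disjoint supports and may be applied independently. They generate a cube in $\mathscr O_\lambda(f)$ with orthogonal edges of squared length at most $1/n$. Assouad's lemma [Tsybakov (2009), Chapter 2] bounds the risk below by a constant multiple of the sum of the squared edge lengths. This proves (2.7).

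**STEP 3. Two counting results.** Fix a representation $(m,s)$. Let $\mathscr P$ be a partition of the knots of $s$ into clusters, and write $A>\mathscr P$ if the cluster $A$ strictly contains a member of $\mathscr P$. Unwinding (2.4) gives
$$\Psi(t)=\min_{\mathscr P}\Bigl\{t\sum_{A\in\mathscr P}e_A+2\Lambda(\mathscr P)\Bigr\},\qquad \Lambda(\mathscr P)=\sum_{A>\mathscr P}\log\frac{G_A}{d_A}+\sum_{A\in\mathscr P}\log\frac{G_A}{w_A}.$$
Let $V_{\mathscr P}$ be the value of $V$ for the cyclic sequence of gaps separating the members of $\mathscr P$. We claim that
$$V_{\mathscr P}=2\sum_{A>\mathscr P}\log(G_A/d_A)+O(m).\tag{3.6}$$

For $u$ less than the longest gap, let $\nu(u)$ be the number of maximal blocks of consecutive gaps of length at most $u$. Counting crossings of the level $u$ gives $V(s)=2\int\nu(u)\,du/u$. A run $A$ whose longest inner gap has length $g_A$ is such a block precisely when $g_A\le u<G_A$. At most $m$ runs occur as blocks, since each is determined by a longest inner gap.

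Deleting the inner gaps of the members of $\mathscr P$ removes exactly the blocks contained in those members. Thus $V_{\mathscr P}$ is twice the sum of $\log(G_A/g_A)$ over the other blocks. Replacing each term by $\log_+(G_A/d_A)$ changes this sum by at most
$$\int\#\{\text{blocks at level }u\text{ of total length}>u\}\,\frac{du}u\le\int_0^\infty\sum_{j:\,\ell_j\le u}\frac{\ell_j}{u^2}\,du\le m .$$
Every proper cluster is a block, and a block that is not a cluster has $G_A/d_A<4$. This proves (3.6).

The second result concerns any sequence $\ell$ of at most $m$ gaps, and numbers $0<b_j\le\min(\ell_{j-1},\ell_j)/8$. The knot vectors whose gaps are within a factor 2 of $\ell$ can be divided into at most
$$C^m\prod_j(\ell_j/b_j)\tag{3.7}$$
cells, in each of which $x_j$ is confined to an arc of length $b_j$. To see this, start with the knot following the longest gap, whose length is at least $1/m$. For that knot, say $x_j$, at most $Cm\ell_{j-1}/b_j$ arcs are needed. For each later knot $x_j$, at most $C\ell_{j-1}/b_j$ are needed once the preceding arc is fixed. Within a nonempty cell the arcs are disjoint, so two of its functions with the same levels satisfy
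$$\|\theta-\theta'\|^2=\sum_j\eta_j^2|x_j-x_j'|.\tag{3.8}$$

**STEP 4. Decomposition of $\mathscr O_\lambda(s)$.** Let $x$ be the knot vector of $s$, and let $\mathscr X_\lambda$ be the set of knot vectors whose gaps are within a factor $\lambda$ of those of $x$. Giving these vectors the levels of $s$ produces exactly $\mathscr O_\lambda(s)$.

Put $\gamma=(1-\lambda^{-1})/3$. Define $\mathscr U_A=[-\gamma G_A,\gamma G_A]$ for a single knot, and $\mathscr U_A=2d_A\mathbb Z\cap[-\gamma G_A,\gamma G_A]$ for a proper cluster. In the latter case $\#\mathscr U_A$ lies between two constant multiples of $G_A/d_A$. Let
$$\mathscr B_\gamma=\Bigl\{\sum_Au_A1_A:\ u_A\in\mathscr U_A\Bigr\},$$
where $1_A$ is the indicator vector of the knots in $A$.

By (2.3), the clusters adjoining a given gap form two chains along which $G_A$ changes geometrically. Adding an element of $\mathscr B_\gamma$ therefore changes the $j$th gap by at most $3\gamma\ell_j$. In particular, $x+\mathscr B_\gamma\subseteq\mathscr X_\lambda$ and $\mathscr X_\lambda+\mathscr B_\gamma\subseteq\mathscr X_2$.

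Fix $y\in\mathscr X_\lambda$. For a point of $y+\mathscr B_\gamma$, the slot of $A$ is defined to be the arc of length $2d_A$ concentric with the hull of $A$ in $y$, translated by $\sum_{A'\supseteq A}u_{A'}$. The *range* of $A$ is the union of its slots as $u_A$ alone varies.

Before translation, the range extends less than $G_A/5$ beyond the hull, and a proper slot extends more than $2d_A/5$ beyond it. Hence the maximal clusters have disjoint ranges. By (2.3), the children of any cluster have disjoint ranges lying inside its slot. Different values of $u_A$ give slots with disjoint interiors. In particular, the knot vector determines all the $u_A$.

Each gap, and each of the two end pieces of a proper slot, has length $1+O(\delta)$ times its length for $s$. The squared error of collapsing a cluster to a given side is therefore also $1+O(\delta)$ times its value for $s$. These implied constants are absolute.

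By (3.6) for the partition into single knots,
$$\operatorname{vol}(\mathscr B_{\gamma/2})\ge c^m\prod_j\min(\ell_{j-1},\ell_j)\,e^{V(s)/2}=c^m\prod_j\ell_j .$$
On the other hand, $\operatorname{vol}(\mathscr X_2)\le m2^m\prod\ell_j$. We now use Ruzsa's covering argument [Tao and Vu (2006)]. Choose a maximal set $\mathscr Y\subseteq\mathscr X_\lambda$ for which the sets $y+\mathscr B_{\gamma/2}$ are disjoint. Since $\mathscr B_{\gamma/2}-\mathscr B_{\gamma/2}\subseteq\mathscr B_\gamma$,
$$\mathscr X_\lambda\subseteq\bigcup_{y\in\mathscr Y}(y+\mathscr B_\gamma),\qquad\#\mathscr Y\le C^m.\tag{3.9}$$

**STEP 5. Approximation to the divergence at each target.** For nondecreasing functions of $t>0$, write $F\preceq F_1$ if
$$F(t)\le F_1\{(1+a\delta)t\}+Cm,$$
where $a$ is an absolute constant, and $C$ depends only on $\delta$ and on upper and lower bounds for $t/n$. Write $F\approx F_1$ if the relation holds in both directions. Both relations are transitive.

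For $y\in\mathscr X_\lambda$, define a prior $Q_y$ as follows. Draw the $u_A$ independently and uniformly from the sets $\mathscr U_A$, and give the resulting point of $y+\mathscr B_\gamma$ the levels of $s$. Independently mark each proper cluster "keep," "left" or "right," with equal probabilities. Collapse each cluster that is maximal among those not marked "keep," putting its jump at the indicated end of its slot.

Let $\theta$ be any function with the levels of $s$ and with knots in $y+\mathscr B_\gamma$. We shall prove that, uniformly in $y$ and $\theta$,
$$K_t(\theta,Q_y)\approx\Psi(t).\tag{3.10}$$

Let $\theta'$ be drawn from $Q_y$. Call a proper cluster *matched* if it and all its ancestors are marked "keep" and have the same displacements in $\theta'$ as in $\theta$. Single knots are never matched. The maximal unmatched clusters form a partition $\mathscr P$. Their ranges are disjoint and are the same for $\theta$ and $\theta'$, and the two functions agree outside these ranges.

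Consider the range of $A\in\mathscr P$. There $\theta$ takes the two adjoining levels on the two sides of its slot $S_A$, which is a point if $A$ is a single knot. Likewise, $\theta'$ takes those levels on the two sides of a set $S_A'$, which is either a slot or a single jump point. The set $S_A'$ lies to one side of $S_A$, at a distance $z_A\in[0,G_A)$. Put $k_A=\lfloor z_A/w_A\rfloor$.

Let $\sigma$ be the label consisting of $\mathscr P$, the sides and the integers $k_A$. Let $g_\sigma$ agree with $\theta$ outside the ranges and have just one knot in each range, at distance $k_Aw_A$ from $S_A$ on the recorded side. This knot separates $S_A$ from $S_A'$. Consequently, *$\theta-g_\sigma$ and $\theta'-g_\sigma$ have disjoint supports whenever $\theta'$ has label $\sigma$.*

If $k_A\ge1$, then $w_A<G_A$, and so $n\eta_A^2w_A\ge1$. It follows from Step 4 that
$$\|\theta-g_\sigma\|^2\ge\{1-O(\delta)\}\sum_{A\in\mathscr P}e_A+n^{-1}\sum_{A\in\mathscr P}k_A .$$
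The label fixes the displacement of each $A>\mathscr P$. It confines that of each $A\in\mathscr P$ to an interval of length $O(w_A)$. Hence $Q_y(\sigma)\le C^me^{-\Lambda(\mathscr P)}$.

Because of the disjoint supports, the variable $Z$ in (3.1) can be written as
$$Z=\sum_\sigma Q_y(\sigma)\exp\{t^{1/2}W(g_\sigma-\theta)-\tfrac12t\|g_\sigma-\theta\|^2\}\,Z_\sigma .$$
Here $Z_\sigma$ is the $Q_y$-average of $\exp\{t^{1/2}W(\theta'-g_\sigma)-\frac12t\|\theta'-g_\sigma\|^2\}$ over those $\theta'$ with label $\sigma$. It has mean 1 and is independent of $W(g_\sigma-\theta)$.

We take a fractional moment, a standard device for hierarchical sums like those of Derrida (1985). Since $z\mapsto z^\delta$ is concave and subadditive,
$$K_t(\theta,Q_y)\ge-\frac2\delta\log EZ^\delta,\qquad EZ^\delta\le\sum_\sigma Q_y(\sigma)^\delta\exp\{-\tfrac12\delta(1-\delta)t\|g_\sigma-\theta\|^2\}.$$
The sums over the $k_A$ are geometric and contribute a factor at most $C^m$. There are at most $4^m$ choices of $\mathscr P$ and of the sides. Therefore
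$$K_t(\theta,Q_y)\ge\Psi[\{1-O(\delta)\}t]-Cm .$$

For the opposite inequality, fix $\mathscr P$. Let $g$ be obtained from $\theta$ by collapsing each proper member of $\mathscr P$ to its better side. Consider the event that all $A>\mathscr P$ are matched, that each proper $A\in\mathscr P$ is marked with that side, and that the displacement of each $A\in\mathscr P$ is within $(n\eta_A^2)^{-1}$ of its value in $\theta$. This event has probability at least $c^me^{-\Lambda(\mathscr P)}$. On it $\|\theta'-g\|^2\le m/n$, because the ranges are disjoint. By (3.3),
$$K_t(\theta,Q_y)\le\{1+O(\delta)\}\,t\sum_{A\in\mathscr P}e_A+2\Lambda(\mathscr P)+Cm .$$
Minimizing over $\mathscr P$ completes the proof of (3.10).

**STEP 6. Equivalence of $\Phi$, $\Psi$ and the information.** Draw the $u_A$ uniformly and independently. Let $h\in\mathscr H_\lambda$ be the piecewise linear map that carries $x+\sum u_A1_A$ to $x$. Let $\pi$ and $\pi_s$ be the laws of $f\circ h$ and $s\circ h$. We show that
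$$\Phi\preceq\Psi\preceq I_t(\pi)\preceq\Phi.\tag{3.11}$$

For the first relation, fix $\mathscr P$ and collapse its proper members in $s$ to their better sides. The result $g$ has one knot for each member of $\mathscr P$, and $\|s-g\|^2=\sum_{A\in\mathscr P}e_A$. Its gaps are within a factor 2 of those separating the members of $\mathscr P$. Moreover,
$$\log_+(n\eta_A^2G_A)=\log(G_A/w_A)+\log_+(n\eta_A^2d_A).$$
One end piece of the slot contributes $\eta_A^2d_A/2$ to $e_A$, so the last logarithm is at most $\delta te_A+C$. By (3.6),
$$\operatorname{pen}(g)\le2\Lambda(\mathscr P)+2\delta t\sum_{A\in\mathscr P}e_A+Cm .$$
Since $\|f-g\|^2\le(1+\delta)\|s-g\|^2+Cm/n$, the first relation follows.

For the second, note that $Q_x\ge3^{-m}\pi_s$. Thus $K_t(\theta,Q_x)\le K_t(\theta,\pi_s)+2m\log3$. By (3.10), the minimizing property of $I_t$, and (3.4),
$$\Psi\preceq I_t(\pi_s)\le EK_t(s\circ h,\pi)\preceq I_t(\pi).$$

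For the third, let $\theta$ be any step function with at most $m$ knots. Apply (3.7) and (3.8) to its gaps, with $8b_j=\min\{\ell_{j-1},\ell_j,(n\eta_j^2)^{-1}\}$. They show that $\mathscr O_\lambda(\theta)$ is covered by at most $C^me^{\operatorname{pen}(\theta)/2}$ balls of radius $(m/n)^{1/2}$. If $Q'$ is uniform on their centers, (3.3) gives
$$I_t(\pi)\le EK_t(f\circ h,Q')\le(1+\delta)\lambda t\|f-\theta\|^2+\operatorname{pen}(\theta)+Cm .$$
This proves (3.11).

We record one further fact. Composition with an element of $\mathscr H_\lambda$ changes the penalty by $O(m)$ and changes squared distances by a factor at most $\lambda$. Showing the target as a subscript, and keeping the same $m$ in (2.2), we have
$$\Phi_g\approx\Phi_f\quad\text{if }\|f-g\circ h\|^2\le Cm/n\text{ for some }h\in\mathscr H_\lambda.\tag{3.12}$$

**STEP 7. Proof of (2.6).** Let $F$ be any of the concave functions $\Phi$, $\Psi$ and $I_t(\pi)$. Put $\rho=1+a\delta$, with $a$ a sufficiently large absolute constant. The prior $\pi$ is supported on $\mathscr O_\lambda(f)$. By (3.2) and (3.11),
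$$R_\lambda(f,n)\ge\frac{I_{(1+\varepsilon)n}(\pi)-I_n(\pi)}{\varepsilon n}\ge\frac{F\{(1+\varepsilon)n/\rho\}-F(\rho n)-Cm}{\varepsilon n}.$$
If $\delta$ is small enough in terms of $\varepsilon$, concavity shows that the right-hand side is at least $(1-\varepsilon)F'\{(1+\varepsilon)n\}-Cm/n$.

For the upper bound, put $\alpha=\varepsilon/3$, and take $t_1=(1-2\alpha)n$ and $t_2=(1-\alpha)n$ in (2.5). Whenever $K_t(g,Q)\approx F(t)$, identity (3.2) gives, for small enough $\delta$,
$$E_g\|\hat f_Q-g\|^2\le\frac{F(\rho t_2)-F(t_1/\rho)+Cm}{\alpha n}\le(1+\varepsilon)F'\{(1-\varepsilon)n\}+Cm/n.\tag{3.13}$$

Now let $g=f\circ h$ be any member of $\mathscr O_\lambda(f)$. Then $\|g-s\circ h\|^2\le\lambda m/n$. By (3.9), the knots of $s\circ h$ lie in $y+\mathscr B_\gamma$ for some $y\in\mathscr Y$. By (3.4), (3.10) and (3.11), the bound (3.13) applies with $Q=Q_y$. Combine the estimators $\hat f_{Q_y}$, $y\in\mathscr Y$, by (3.5), using equal weights and the remaining sample of size $\alpha n$. This adds at most $Cm/n$ to the risk and completes the proof of (i).

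**STEP 8. A preliminary estimator.** Let $\ell$ have $m$ gaps, and write $V=V(\ell)$. We first show that, for $0<r'\le r$, the part of $\mathscr S(\ell)$ in any ball of radius $r$ can be covered by
$$\exp\{\tfrac12V+Cm\log(er/r')\}\tag{3.14}$$
balls of radius $r'$.

Take $8b_j=\min(\ell_{j-1},\ell_j)$ in (3.7). This gives at most $C^me^{V/2}$ cells. Within a cell, the $j$th gaps of all functions share an arc of length at least $\ell_j/4$, so
$$\sum_j\ell_j(a_j-a_j')^2\le4\|\theta-\theta'\|^2 .$$
The levels can therefore be replaced by one of $(Cr/r')^m$ vectors, with error at most $r'/2$. For fixed levels, (3.8) makes squared distance a weighted $\ell^1$ distance in $m$ dimensions. A further $(Cr/r')^{2m}$ balls of radius $r'/2$ then suffice. This proves (3.14).

The rest is the local entropy argument of Le Cam and Birgé [see Birgé (1983)]. Given a sample of size $t$, put $r_0^2=(V+m)/t$. Let $\mathscr T$ be a maximal $r_0$-separated subset of $\mathscr S(\ell)$, and let $\theta_0$ be a point of $\mathscr T$ nearest to $f$. By (3.14), at most $\exp(Cktr_0^2)$ points of $\mathscr T$ lie within $kr_0$ of $\theta_0$, for each $k\ge1$. Hence
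$$\xi=\sup_{\theta\in\mathscr T}\{2t^{-1/2}W(\theta-\theta_0)-\tfrac14\|\theta-\theta_0\|^2\}$$
satisfies
$$Ee^{t\xi/16}\le\sum_{\theta\in\mathscr T}e^{-t\|\theta-\theta_0\|^2/128}\le e^{Ctr_0^2}.$$
Thus $E\xi\le Cr_0^2$. In particular, the least squares estimator $\tilde f_\ell$ over $\mathscr T$ exists almost surely. It satisfies
$$\|\tilde f_\ell-f\|^2\le\|\theta_0-f\|^2+\xi+\tfrac14\|\tilde f_\ell-\theta_0\|^2 .$$
It follows that, for all $f\in L^2$ and $s\in\mathscr S(\ell)$,
$$E_f\|\tilde f_\ell-f\|^2\le C\{\|f-s\|^2+(V+m)/t\}.\tag{3.15}$$

**STEP 9. Proof of (ii).** Call a step function $s'$ a *template* if its first knot is at 0, its gaps satisfy $\ell_j'/\ell_{j-1}'=\lambda^{i_j}$ for integers $i_j$, and its levels satisfy $a_j'\in(n\ell_j')^{-1/2}\mathbb Z$. There are countably many templates.

Split the sample into parts of sizes $(1-\alpha)n$, $\alpha n/2$ and $\alpha n/2$. From the first, compute $\hat f_{Q_y}$ for every template $s'$ and every $y$ in its set $\mathscr Y$. From the second, compute $\tilde f_{\ell'}$ for every template spacing $\ell'$, and denote its levels by $\tilde a_j$.

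For a template with $k$ knots, give the pair $(s',y)$ the weight
$$\frac{2^{-k}}{\#\mathscr Y}\ \prod_{j=2}^k\frac1{4(1+i_j^2)}\ \cdot\ \frac1{k4^k}\sum_\varphi\prod_{j=1}^k\frac1{4\{1+n\ell_j'(a_j'-\tilde a_{\varphi(j)})^2\}} .$$
Here $\varphi$ runs over the maps of $\{1,\dots,k\}$ to itself that weakly preserve cyclic order. There are at most $k4^k$ such maps, so the weights add to at most 1. Define $\hat f$ by applying (3.5) with the third part of the sample.

Let $(m,s)$ represent $f$, and let $s$ have $k\le m$ knots. Round its gaps down to powers of $\lambda$ and normalize their sum to 1. The resulting $\ell'$ is within a factor $\lambda$ of the gaps of $s$. Round the levels of $s$ to obtain a template $s'$.

Then $\|f-s'\circ h\|^2\le Cm/n$ for some $h\in\mathscr H_\lambda$. Apply Steps 4–6 to the target $s'$ with representation $(m,s')$, and use (3.4) and (3.12). For a suitable $y$,
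$$K_t(f,Q_y)\approx\Phi_{s'}\approx\Phi_f\approx I_t(\pi).$$
Take $F=I_t(\pi)$ in (3.13). Its right derivative is at most the Bayes risk, so the risk of this candidate is at most
$$(1+\varepsilon)R_\lambda\{f,(1-\varepsilon)n\}+Cm/n .$$

It remains to bound its weight $\omega$. Among the pieces of $\tilde f_{\ell'}$ that overlap the $j$th gap of $s$, let $\varphi(j)$ index one whose level is nearest to $a_j$. This map weakly preserves cyclic order, and
$$\sum_j\ell_j(a_j-\tilde a_{\varphi(j)})^2\le\|s-\tilde f_{\ell'}\|^2 .$$
By (3.15), the right-hand side has mean at most $C\{V(s)+m\}/n$. Also, $\sum|i_j|\le C\{V(s)+m\}$. Jensen's inequality now gives
$$E\log(2/\omega)\le Ck\log[2+\{V(s)+m\}/k]\le Cm\log\{2+V(s)/m\},$$
and (2.8) follows from (3.5).

**STEP 10. Completion.** Suppose $|f|\le1$, and take a representation $(N,s)$. Truncate the levels of $s$ to $[-1,1]$. Move each knot to the nearest multiple of $1/\lceil n\rceil$, merging knots that coincide. The move changes $s$ by at most 2 on a set of measure at most $N/n$. We obtain a representation with $m=9N$ and $V\le N\log\lceil n\rceil$. Now (2.9) follows from (2.7), (2.8) and the monotonicity of $R_\lambda(f,n)$ in $n$.

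For the converse in (iii), consider
$$f_k=\tfrac12\,1_{[0,1/2)}+\beta_k1_{[0,4^{-k})},\qquad n^{-1/2}\le4^{-k}\le\tfrac1{16},\qquad n\beta_k^24^{-k}=c_0\log\log n .$$
For large $n$ these functions are bounded by 1, and their number is of size $\log n$. Their squared distances lie between $\frac34$ and 4 times $c_0n^{-1}\log\log n$. If $c_0$ is small, Fano's lemma shows that every estimator has risk at least $cn^{-1}\log\log n$ at some $f_k$.

On the other hand, $(3,f_k)$ represents $f_k$, and the only proper cluster is $A=\{0,4^{-k}\}$. It has $w_A=d_A$ and $e_A\ge n^{-1/2}/8$. Apart from the common term $2\log(G_A/d_A)$, the two options in (2.4) cost at least $tn^{-1/2}/8$ and at most $4\log n$, respectively. Hence $\Psi'(t)=0$ for $t\ge n/4$ when $n$ is large. The same holds with $(1-\varepsilon)n$ in place of $n$ in the definition of $\Psi$. By (2.6), $R_\lambda\{f_k,(1-\varepsilon)n\}\le C/n$. This proves (iii).

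Finally we prove the corollary, for which we may assume that $\varepsilon$ is small. Write $V=V(\ell)$.

For the upper bound, compute $\tilde f_\ell$ from a sample of size $\varepsilon n$. For each integer $k\ge1$, use (3.14) to cover the part of $\mathscr S(\ell)$ within $k(m/n)^{1/2}$ of $\tilde f_\ell$ by balls of radius $(m/n)^{1/2}$. Share the weight $1/\{k(k+1)\}$ equally among their centers. By (3.15), the least $k$ for which this part contains $f$ satisfies $Ek^2\le C(1+V/m)$. Applying (3.5) with the rest of the sample, we find that $n$ times the risk is at most
$$(1-\varepsilon)^{-1}V+Cm\log(2+V/m).$$
The last term is at most $\varepsilon V+Cm$. This gives the upper bound after relabeling $\varepsilon$.

The lower bound $m$ holds because $\mathscr S(\ell)$ contains a linear space of dimension $m$. For the other lower bound, take knots with gaps exactly $\ell$, and put $t_0=(1+2\varepsilon)n$. Assign each proper cluster $A$ to one minimal proper cluster $D\subseteq A$. Let $s$ vanish except on one inner gap of each such $D$, and choose its level there so that
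$$t_0e_D=2\sum_{A\text{ assigned to }D}\log(G_A/d_A).$$
Put $e_*=\sum_De_D$. By (3.6), $t_0e_*=V+O(m)$.

Every proper cluster has both adjoining levels equal to zero. The partition into maximal clusters therefore costs exactly $te_*$. In any partition $\mathscr P$, each $D$ either lies in a member of $\mathscr P$ and contributes $te_D$, or satisfies $D>\mathscr P$. In the second case every cluster assigned to $D$ also lies above $\mathscr P$, and these clusters contribute $t_0e_D$ to $2\Lambda(\mathscr P)$.

Thus $\Psi(t)=te_*$ for $t\le t_0$, and $\Psi'\{(1+\varepsilon)n\}=e_*$. Since $\mathscr O_\lambda(s)\subseteq\mathscr S(\ell)$, the lower bound in (2.6), with $\varepsilon$ relabeled, completes the proof of (2.10). $\square$

## References

ARIAS-CASTRO, E., DONOHO, D. L. and HUO, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* **51** 2402–2425.

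BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

BIRGÉ, L. and MASSART, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3** 203–268.

BREIMAN, L., FRIEDMAN, J. H., OLSHEN, R. A. and STONE, C. J. (1984). *Classification and Regression Trees*. Wadsworth, Belmont, CA.

CHAN, H. P. and WALTHER, G. (2013). Detection with the scan and the average likelihood ratio. *Statist. Sinica* **23** 409–428.

DERRIDA, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* **46** 401–407.

DONOHO, D. L. and JOHNSTONE, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

GAO, C., HAN, F. and ZHANG, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* **48** 629–654.

GUO, D., SHAMAI, S. and VERDÚ, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** 1261–1282.

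HALL, P., MCKAY, I. and TURLACH, B. A. (1996). Performance of wavelet methods for functions with many discontinuities. *Ann. Statist.* **24** 2462–2476.

ORLITSKY, A. and SURESH, A. T. (2015). Competitive distribution estimation: why is Good–Turing good. In *Advances in Neural Information Processing Systems* **28**.

SHEN, Y., HAN, Q. and HAN, F. (2022). On a phase transition in general order spline regression. *IEEE Trans. Inform. Theory* **68** 4043–4069.

TAO, T. and VU, V. (2006). *Additive Combinatorics*. Cambridge Univ. Press.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

VALIANT, G. and VALIANT, P. (2016). Instance optimal learning of discrete distributions. In *Proc. 48th ACM Symposium on Theory of Computing* 142–155.

VERDÚ, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* **56** 3712–3720.

VERZELEN, N., FROMONT, M., LERASLE, M. and REYNAUD-BOURET, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51** 1586–1610.

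YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.

ZHANG, N. R. and SIEGMUND, D. O. (2007). A modified Bayes information criterion with applications to the analysis of comparative genomic hybridization data. *Biometrics* **63** 22–32.
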